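# Quasi-analyticity and bootstrap inference for a dense linear model with heteroskedastic and dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear model $y=X\beta+\epsilon$ with a dense $\beta$, a fixed design whose leverages are at most $h<1$, and dependent, heteroskedastic, non-stationary errors. This paper determines when a bootstrap can be consistent on all such designs. Three conditions are together necessary and sufficient: the dependence decays like $e^{-\varphi(k)}$ with $\sum_k\varphi(k)/k^2=\infty$; the covariances have total variation $o(n)$ in time; and either $h<1/2$ or the signal-to-noise ratio is $o(n)$. When they hold, a ridge regression on products of observations gives a consistent bootstrap. When one fails, no valid confidence interval has the oracle length. For stationary errors only $p\le hn$ is required of the design, and feasible generalized least squares is efficient. Under geometric decay the minimax rate is $n^{-\omega/2+o(1)}$, where $\omega$ is an explicit harmonic measure.

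## 1 Introduction

With a fixed number $p$ of regressors, serial dependence in the errors is well understood. Newey and West [1] and Andrews [2] estimated the variance of least squares, Shao [3] introduced the dependent wild bootstrap, Casini [4] treated non-stationary errors, and Amemiya [5] justified generalized least squares with an estimated covariance matrix. These methods rely on the residuals being close to the errors.

That approximation fails when $p$ is proportional to the sample size $n$. Zhang and Politis [6] restored it by thresholding a debiased ridge estimator. They proved that the dependent wild bootstrap is then consistent for fixed designs and non-stationary errors with polynomially decaying dependence. Their theorem needs the non-negligible coefficients to number $o(n^{1/2})$ and to be separated from the threshold. Since $p<n$ in their model, least squares is unbiased without these assumptions. It is therefore natural to ask what can be done without them.

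The literature on dense coefficients mostly concerns independent or clustered errors. Cattaneo, Jansson and Newey [7] proved consistency of an estimator of Rao's type [8] for leverages below $1/2$. Kline, Saggio and Sølvsten [9] and Jochmans [10] reached leverages below $1$ by multiplying responses with residuals, at the cost of a bound on the signal. D'Adamo [11] allowed clusters. The closest recent work is Jing and Mikusheva [12]. They allow any known set of correlated pairs, and assume a lower bound on certain eigenvalues of Rao's linear system, which they verify for two-way fixed effects. Lahiry and Tieplova [13] study ridge regression in the proportional regime under a random model for the design. To our knowledge, no earlier result covers dependence of unbounded range on arbitrary designs with non-vanishing leverage.

This paper gives a necessary and sufficient condition for that problem. The decisive quantity is the decay rate of the dependence, and the boundary is the Denjoy–Carleman condition for quasi-analyticity. Decay like $e^{-k/\log k}$ allows consistent inference for every leverage bound $h<1$. Decay like $e^{-k/\log^2k}$ does not allow it for any $h>0$, even with stationary Gaussian errors. We also find exactly how much non-stationarity and how strong a signal can be tolerated.

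The reason is that a design can hide part of the error spectrum. The hidden part need not be a frequency band, but its size is controlled by the leverage. The variance can be recovered when the visible part determines the rest.

The analytic tools are classical: Beurling's uniqueness theorem [14, 15], Ingham's construction [16], and Baernstein's star function [17]. Harmonic measure is known to govern analytic continuation (Trefethen [18]), and related bounds have produced minimax exponents in other problems (Polyanskiy, Suresh and Wu [19]). Our estimator regularizes the moment equations behind [8–10].

Section 2 fixes the notation and assumptions. Section 3 constructs the variance estimator. Section 4 gives the bootstrap and the main theorem. Section 5 treats efficiency and optimal rates for stationary errors, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

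The model is
$$y=X\beta+\epsilon,$$
where $X$ is a nonrandom $n\times p$ matrix of rank $p<n$. Put $H=X(X^TX)^{-1}X^T$, $R=I-H$, $\mu=X\beta$, $\hat\epsilon=Ry$ and $\Sigma=(\sigma_{ij})=\mathbf E\epsilon\epsilon^T$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|Z\|_m=(\mathbf E|Z|^m)^{1/m}$.

The target is $\gamma=M\beta$, where $M$ has a fixed number $p_1$ of nonzero rows $m_i^T$. Let $\hat\gamma$ be its least squares estimator, and put
$$\tau_i^2=m_i^T(X^TX)^{-1}m_i,\qquad w_i=X(X^TX)^{-1}m_i/\tau_i,\qquad V=(w_i^T\Sigma w_j)_{i,j\le p_1}.$$
Then $|w_i|=1$ and $(\hat\gamma_i-\gamma_i)/\tau_i=w_i^T\epsilon$. A bootstrap has to estimate
$$F(x)=Prob\Big(\max_{i\le p_1}|\hat\gamma_i-\gamma_i|/\tau_i\le x\Big).$$

Dependence is measured as in Wu [20] and [6]. Each $\epsilon_i$ is a measurable function of $(\dots,e_{i-1},e_i)$, where the $e_t$ are independent. The function may depend on $i$ and $n$. Let $\epsilon_i^{(t)}$ be obtained by replacing $e_t$ with an independent copy, and put $\delta_j=\max_{i\le n}\|\epsilon_i-\epsilon_i^{(i-j)}\|_4$.

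Fix $h\in(0,1)$, $C_0\ge2$, and sequences $v_n\in[0,\infty]$ and $s_n\in[1,\infty]$. Fix a nondecreasing function $\varphi$ on $\{0,1,\dots\}$ with $\varphi(0)=0$, and put $\psi_k=(k+1)e^{\varphi(k)}$.

**Assumptions**

1. $\max_lH_{ll}\le h$, and $n^{-1}\sum_l(\sqrt n\,w_{il})^6\le C_0$ for each $i\le p_1$.
2. $\mathbf E\epsilon=0$, $\sum_{j\ge0}\psi_j\delta_j\le C_0$, and the smallest eigenvalue of $\Sigma$ is at least $1/C_0$.
3. $n^{-1}\sum_{i,j<n}|\sigma_{i+1,j+1}-\sigma_{ij}|\le v_n$.
4. $n^{-1}|X\beta|^2\le s_n$.

Let $\mathcal C_n$ be the class of all $X$, $M$, $\beta$ and error laws satisfying Assumptions 1 to 4. *Limits and the symbols $o_p$, $O_p$ are uniform over the class under discussion*; that is, they hold along every sequence of its members. The letter $C$ denotes constants that do not depend on $n$ or on the member. The quasi-analyticity condition is
$$\sum_{k\ge1}\varphi(k)/k^2=\infty.\tag{Q}$$

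For a real sequence $\theta=(\theta_k)_{k\ge0}$, define
$$f_\theta(\lambda)=\theta_0+2\sum_{k\ge1}\theta_k\cos k\lambda,\qquad|\theta|_\varphi^2=\sum_k\psi_k^2\theta_k^2,\qquad|\theta|_0^2=\sum_k(k+1)^2\theta_k^2,$$
and let $T_m(\theta)=(\theta_{|i-j|})_{i,j\le m}$. Finite vectors are padded with zeros.

**Example 1.** The function $\varphi(k)=k/\log(e+k)$ satisfies (Q). This one choice covers all errors with geometrically decaying $\delta_j$, whatever the rate, including causal ARMA errors with four moments. The functions $c\log(k+1)$, $k^c$ with $0<c<1$, and $k/\log^2(e^2+k)$ violate (Q).

**Remark 1.** Assumption 3 bounds the average change of the covariances per time step. Stationary errors have $v_n=0$. Rescaling them by a function of $i/n$ with bounded variation gives $v_n=O(1/n)$. The condition $v_n\to0$ permits $o(n)$ breaks at unknown times.

The second half of Assumption 1 keeps the weights from concentrating on a few observations. It is stronger than the corresponding condition in [6], and it is dropped in Section 5. Nothing is assumed about the singular values of $X$ or the zeros of $\beta$.

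## 3 Consistency and Gaussian approximation

Define two orthogonal projections on the space of $n\times n$ matrices:
$$\Pi_1(A)=AR,\qquad\Pi_2(A)=RAR.$$
Then $\Pi_1(yy^T)=y\hat\epsilon^T$ and $\Pi_2(yy^T)=\hat\epsilon\hat\epsilon^T$. For $\kappa=1,2$ and every $\beta$, we have $\mathbf E\,\Pi_\kappa(yy^T)=\Pi_\kappa(\Sigma)$.

Split $\{1,\dots,n\}$ into consecutive blocks $\mathcal B_1,\dots,\mathcal B_J$ with lengths $n_b\in[\ell,2\ell)$. For $\theta=(\theta_b)_{b\le J}$ with $\theta_b\in\mathbf R^{n_b}$, let $S(\theta)$ be the block diagonal matrix with blocks $T_{n_b}(\theta_b)$. Put $\|\theta\|_*^2=\sum_b(n_b/n)|\theta_b|_\varphi^2$, and define
$$\hat\theta=\arg\min_\theta\ \frac1n\big\|\Pi_\kappa\big(yy^T-S(\theta)\big)\big\|_F^2+\rho\|\theta\|_*^2,\qquad\hat\Sigma=S(\hat\theta).\tag{1}$$
This ridge regression has a closed form. Write $S(\theta)=\sum_{b,k}\theta_{bk}E_{bk}$. Then $\hat\theta=(\Gamma+\rho\,\mathrm{diag}(n_b\psi_k^2))^{-1}Y$, where $\Gamma$ is the Gram matrix of the $\Pi_\kappa(E_{bk})$ and $Y_{bk}=y^T\Pi_\kappa(E_{bk})y$.

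Finally, trim the weights and set
$$\bar w_{il}=w_{il}\mathbf 1\{nw_{il}^2\le1/\rho\},\qquad\hat V=(\bar w_i^T\hat\Sigma\bar w_j)_{i,j\le p_1}.\tag{2}$$
The tuning parameters $\ell\le n$ and $\rho$ should satisfy
$$\ell\to\infty,\qquad\ell^2v_n=O(1),\qquad\ell^{-2/3}\le\rho\to0,\qquad\text{and, if }\kappa=1,\quad s_n/(n\rho^4)\to0.\tag{3}$$
Such a choice exists whenever $v_n\to0$ and, for $\kappa=1$, $s_n=o(n)$. For example, $\ell=\lfloor n^{1/2}\rfloor$ and $\rho=n^{-1/5}$ work when $v_n=O(1/n)$ and $s_n=O(1)$.

**Remark 2.** The matrix $A-\Pi_\kappa(A)$ has rank at most $\kappa p$. Hence, if $\Pi_\kappa(T_n(\theta))$ is small, then $f_\theta$ is small on about a fraction $1-\kappa h$ of the frequencies. Under (Q), this forces $f_\theta$ to be small everywhere. The argument needs no lower bound on the eigenvalues of $\Gamma$.

Let $F_V$ be the distribution function of $\max_i|\xi_i|$ for $\xi\sim N(0,V)$.

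**Theorem 1.** *Suppose Assumptions 1 to 4, (Q), (3) and $\kappa h<1$. Then*
$$\|\hat V-V\|=o_p(1)\qquad\text{and}\qquad\sup_x|F(x)-F_V(x)|=o(1).$$

## 4 Bootstrap inference and its limits

**Algorithm 1.**

**Input:** $X$, $y$, $M$, the function $\varphi$, the parameters $\kappa,\ell,\rho$, and a level $1-\alpha\in(0,1)$.

1. Compute $\hat\gamma$, the $\tau_i$, and $\hat V$ from (1) and (2). Obtain $\hat V_+$ by setting the negative eigenvalues of $\hat V$ to zero.
2. Simulate $\xi^*\sim N(0,\hat V_+)$ to find the conditional distribution $F_{\hat V_+}$ of $\max_i|\xi_i^*|$ and its $1-\alpha$ quantile $c^*$.
3. (Confidence region) Report $\{\gamma:\max_i|\hat\gamma_i-\gamma_i|/\tau_i\le c^*\}$.
4. (Test) Reject a hypothesized value of $M\beta$ if it lies outside this region.

The main theorem says that this algorithm succeeds whenever any method does. Let $z_\alpha$ be the $1-\alpha/2$ quantile of the standard normal distribution function $\Phi$.

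**Theorem 2.** *For the classes $\mathcal C_n$, the following statements are equivalent.*

*(a) Some estimator $\hat F$, computed from $(X,M,y)$, satisfies $\sup_x|\hat F(x)-F(x)|=o_p(1)$.*

*(b) Some confidence interval for $\gamma_1$ has coverage at least $1-\alpha-o(1)$ and length at most $(1+o_p(1))\,2z_\alpha\tau_1V_{11}^{1/2}$.*

*(c) All three of the following hold:*
$$\sum_{k\ge1}\frac{\varphi(k)}{k^2}=\infty;\qquad\quad v_n\to0;\qquad\quad h<\tfrac12\ \text{ or }\ s_n=o(n).$$

*Under (c), take $\kappa=2$ if $h<1/2$ and $\kappa=1$ otherwise, and tune by (3). Then $F_{\hat V_+}$ satisfies (a), and the coverage of the region in Algorithm 1 tends to $1-\alpha$.*

The procedures in (a) and (b) are arbitrary. The interval need not be centered at least squares.

**Remark 3.**

1. The counterexample for the failure of (Q) has $X^TX=nI$, bounded regressors, $|\beta|\le1$ and stationary Gaussian errors. For $\varphi(k)=\sqrt k$ it satisfies the design and error conditions of [6] (their Assumptions 1 and 2). So no method is consistent under those conditions alone, and the restrictions on $\beta$ in [6] cannot simply be removed.
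2. The usual estimators fail even when (c) holds. For every $h>0$ there is a design on which no estimator $\hat\epsilon^TA\hat\epsilon$, with $A$ nonrandom and positive semidefinite, is consistent for $V_{11}$ under both white noise and MA(1) errors. This covers the Newey–West estimator and the dependent wild bootstrap applied to least squares residuals, with any deterministic bandwidth.
3. The three conditions belong to the proportional regime. If $h$ is replaced by a sequence $h_n\to0$, none of them is needed.

## 5 Stationary errors: efficiency and the optimal rate

Let $\mathcal S_n$ be the class defined by Assumptions 2 and 4, a Toeplitz matrix $\Sigma$, and $p\le hn$. There is no other condition on the design. We use a single block, $\ell=n$. Write $\hat\beta(\Omega)=(X^T\Omega^{-1}X)^{-1}X^T\Omega^{-1}y$.

**Theorem 3.** *An estimator of $\Sigma$ that is consistent in operator norm over $\mathcal S_n$ exists if and only if (Q) holds and either $h<1/2$ or $s_n=o(n)$. In that case $\hat\Sigma$, with $\kappa$ and $\rho$ chosen as in Theorem 2, is consistent. Moreover, for all nonrandom $m\ne0$,*
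$$\frac{m^T\hat\beta(\hat\Sigma)-m^T\hat\beta(\Sigma)}{\{m^T(X^T\Sigma^{-1}X)^{-1}m\}^{1/2}}=o_p(1),\qquad\frac{m^T(X^T\hat\Sigma^{-1}X)^{-1}m}{m^T(X^T\Sigma^{-1}X)^{-1}m}=1+o_p(1).$$

Thus feasible generalized least squares and its $t$-statistic match their known-$\Sigma$ versions on every design.

Now let $\varphi(k)=ak$ with $a>0$. For $x\in(0,1)$, put $\mathcal E_x=\{\lambda:\pi x\le|\lambda|\le\pi\}+2\pi\mathbf Z$. Let $\omega_x$ be the continuous $2\pi$-periodic function on the strip $|\mathrm{Im}\,z|\le a$ that equals $1$ on $\mathcal E_x$, equals $0$ on the boundary, and is harmonic elsewhere. Define $\omega(x,a)=\omega_x(0)$.

This number is explicit. Choose the elliptic modulus $\mathsf k$ with $K'(\mathsf k)/K(\mathsf k)=a/\pi$, and put $t_0=\mathrm{sn}^2(xK(\mathsf k),\mathsf k)$. Then
$$\omega(x,a)=\frac{\int_{-\infty}^0\{(t_0-t)(1-t)(1-\mathsf k^2t)\}^{-1/2}dt}{\int_{-\infty}^{t_0}\{(t_0-t)(1-t)(1-\mathsf k^2t)\}^{-1/2}dt}.\tag{4}$$
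It decreases continuously from $1$ to $0$ as $x$ goes from $0$ to $1$.

We consider two regimes.

**Bounded signal** ($\kappa=1$, $h<1$, $s_n$ a finite constant). For $0\le j<n$, put
$$\lambda_j=2\pi j/n,\qquad u_j=n^{-1/2}(e^{\mathrm il\lambda_j})_{l\le n},\qquad r_j=u_j^*Ru_j,\qquad I_j=\mathrm{Re}(y^Tu_ju_j^*\hat\epsilon).$$
Let $\check\theta\in\mathbf R^n$ minimize the convex function
$$D(\theta)+\sqrt n\,(\log n)\,|\theta|_\varphi,\qquad D(\theta)=\max_{m<n}\Big|\sum_{j\le m}\{I_j-r_jf_\theta(\lambda_j)\}\Big|.\tag{5}$$

**Unrestricted signal** ($\kappa=2$, $h<1/2$, $s_n=\infty$). Let $\check\theta$ be the estimator (1) with $\rho=(\log n)/n$.

**Theorem 4.** *Let $\varphi(k)=ak$ and $\omega=\omega(\kappa h,a)$. In both regimes, the following hold for every $\eta>0$.*

1. *Over $\mathcal S_n$, $\|T_n(\check\theta)-\Sigma\|=O_p(n^{-\omega/2+\eta})$.*
2. *There are designs with $p\le hn$ and targets with $w_1=n^{-1/2}(1,\dots,1)^T$ such that, for large $n$, every estimator $\tilde V$ satisfies*
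$$\sup Prob\big(|\tilde V-V_{11}|\ge n^{-\omega/2-\eta}\big)\ge1/5.$$
*The supremum is over the members of $\mathcal S_n$ with that design.*

So the minimax exponent is $\omega/2$, both for one standard error and for all of them at once. It is below $1/2$ for every $h>0$.

## 6 Conclusion

With non-vanishing leverage, sparsity can be replaced by assumptions on the errors, and Theorem 2 identifies exactly which ones. For stationary errors the same conditions give efficient estimation on every design.

The lower bounds concern the least favorable design, and particular designs can be easier. We have not determined the logarithmic factors in Theorem 4 or the optimal rate under non-stationarity. The finite-sample behavior of Algorithm 1 has not been studied.

## Appendix A. Some useful results

We use **Beurling's theorem** ([14, Section VII.B]; [15, Theorem 1.1]). Let $\nu$ be a finite complex measure on $\mathbf R$ with
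$$\int_0^\infty\frac1{1+x^2}\log\frac1{|\nu|([x,\infty))}\,dx=\infty.$$
If its Fourier transform vanishes on a set of positive measure, then $\nu=0$.

Apply it to the measure with mass $\theta_{|k|}$ at $k\in\mathbf Z$. Since $\sum_{k\ge m}|\theta_k|\le2e^{-\varphi(m)}|\theta|_\varphi$, we obtain
$$\text{(Q) and }0<|\theta|_\varphi<\infty\quad\Longrightarrow\quad f_\theta\ne0\text{ almost everywhere}.\tag{6}$$

**Lemma 1.** *Under Assumption 2, for nonrandom $u$ and $A$,*
$$\|u^T\epsilon\|_4\le C|u|,\qquad\mathrm{Var}(\epsilon^TA\epsilon)\le C\|A\|_F^2,\qquad\sum_k\psi_k\max_i|\sigma_{i,i+k}|\le C_0^2.$$

*Proof.* Let $\mathcal P_t=\mathbf E(\cdot\mid e_s,s\le t)-\mathbf E(\cdot\mid e_s,s<t)$. Then $\epsilon_i=\sum_{j\ge0}\mathcal P_{i-j}\epsilon_i$ and $\|\mathcal P_{i-j}\epsilon_i\|_4\le\delta_j$. Burkholder's inequality gives $\|\sum_iu_i\mathcal P_{i-j}\epsilon_i\|_4\le C\delta_j|u|$, which proves the first bound. Orthogonality gives $|\sigma_{i,i+k}|\le\sum_j\delta_j\delta_{j+k}$. Since $\psi_k\le\psi_{j+k}$, the third bound follows.

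For the second, we may take $A$ symmetric, with rows $A_i$. Then
$$\|\mathcal P_t(\epsilon^TA\epsilon)\|_2\le\|(\epsilon-\epsilon^{(t)})^TA(\epsilon+\epsilon^{(t)})\|_2\le C\sum_{i\ge t}\delta_{i-t}|A_i|.$$
Square, sum over $t$, and apply Young's convolution inequality. ∎

Let $T_m^c(\theta)$ be the circulant matrix with entries $\sum_{l\in\mathbf Z}\theta_{|i-j+lm|}$. Its eigenvectors are the Fourier vectors, with eigenvalues $f_\theta(2\pi j/m)$.

**Lemma 2.** *We have $\|T_m(\theta)\|\le\sup|f_\theta|\le3|\theta|_0$ and $\|T_m(\theta)-T_m^c(\theta)\|_F\le C|\theta|_0$.*

*Proof.* The first claim follows from Parseval's identity and Cauchy–Schwarz. The difference $T_m^c-T_m$ has at most $2(m-k)$ entries at lag $k\in[0,m)$. The square of each is at most $C\sum_{l\ne0}l^2\theta_{|k+lm|}^2$. Now use $(m-k)l^2\le4(k+lm)^2$ and sum over $k$ and $l$. ∎

The next lemma bounds how much a design can hide.

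**Lemma 3.** *Let $\Delta$ be symmetric and supported on $\mathcal I\times\mathcal I$, where $\mathcal I$ has $N$ elements and $\sum_{i\in\mathcal I}H_{ii}\le hN$. For $\eta\in(0,1)$ and $t>0$, the number of eigenvalues of $\Delta$ with modulus above $t$ is at most*
$$\frac{\kappa hN}{1-\eta}+\frac{\|\Pi_\kappa(\Delta)\|_F^2}{\eta^2t^2}.$$

*Proof.* Work in $\mathbf R^{\mathcal I}$. Let $A$ be the corresponding principal submatrix of $R$, and let $Q$ be its spectral projection for $[\eta,1]$. The matrix $I-A$ is positive semidefinite with trace at most $hN$. Hence $\mathrm{rank}(I-Q)\le hN/(1-\eta)$. Since $A\succeq\eta Q$,
$$\|\Pi_1(\Delta)\|_F^2=\mathrm{tr}(\Delta A\Delta)\ge\eta\|\Delta Q\|_F^2,\qquad\|\Pi_2(\Delta)\|_F^2=\mathrm{tr}(A\Delta A\Delta)\ge\eta^2\|Q\Delta Q\|_F^2.$$
Let $B=\Delta Q$ if $\kappa=1$, and $B=Q\Delta Q$ if $\kappa=2$. Then $\Delta-B$ has rank at most $\kappa\,\mathrm{rank}(I-Q)$, and $B$ has at most $\|B\|_F^2/t^2$ singular values above $t$. ∎

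The design can mix different time blocks, so the following lemma treats all blocks together.

**Lemma 4.** *Suppose (Q), $\kappa h<1$, $\ell\to\infty$, and $\sum_{i\in\mathcal B_b}H_{ii}\le hn_b$ for all $b$. Let $d=(d_b)$ satisfy $\|d\|_*=O_p(1)$ and $\|\Pi_\kappa(S(d))\|_F^2=o_p(n)$. Then*
$$\sum_b\frac{n_b}n|d_b|_0^{3/2}=o_p(1).$$

*Proof.* It suffices to treat nonrandom $d$, since a failure in probability yields a sequence of realizations violating the nonrandom statement.

Let $\nu_n$ put mass $n_b/n$ at $d_b$, in the Hilbert space with norm $|\cdot|_0$. By (Q), $\varphi(k)\to\infty$, so the sets $\{|\theta|_\varphi\le L\}$ are compact in this space. By Markov's inequality, $(\nu_n)$ is tight and every subsequential limit $\nu$ is carried by $\{|\theta|_\varphi<\infty\}$. The second moments are bounded, so it is enough to show that $\nu$ is the point mass at zero.

Suppose instead that $m_0=\nu(\theta\ne0)>0$, and work along the subsequence. Choose $\eta$ with $(1-\eta)^2>\kappa h$. Put
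$$\chi_t(x)=\min\{1,(|x|/t-1)_+\},\qquad\Psi_t(\theta)=\frac1{2\pi}\int_{-\pi}^\pi\chi_t(f_\theta(\lambda))\,d\lambda.$$
By (6) and monotone convergence, we can fix $t>0$ with $\int\Psi_t\,d\nu\ge(1-\eta)m_0$.

Take $u\in(0,t/3)$ with $\nu(|\theta|_0=u)=0$. Let $\mathcal I$ be the union of the blocks with $|d_b|_0>u$. Its size is at most $(m_0+o(1))n$. Let $\Delta$ have diagonal blocks $T_{n_b}^c(d_b)$ on $\mathcal I$ and be zero elsewhere. Since $\sum_b|d_b|_0^2=O(n/\ell)$, Lemma 2 gives $\|\Delta-S(d)\|_F\le(3u+o(1))\sqrt n$. Therefore
$$\|\Pi_\kappa(\Delta)\|_F^2\le(9u^2+o(1))n.$$

On the omitted blocks, $\chi_t(f_{d_b})=0$. So the number of eigenvalues of $\Delta$ with modulus above $t$ is at least
$$\sum_b\sum_{j<n_b}\chi_t\big(f_{d_b}(2\pi j/n_b)\big)=n\int\Psi_t\,d\nu_n+o(n)\ge\big((1-\eta)m_0-o(1)\big)n.$$
The equality holds because $\chi_t(f_\theta)$ has total variation at most $C|\theta|_0/t$. The inequality holds because $\Psi_t$ is bounded and continuous.

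Lemma 3 now gives
$$(1-\eta)m_0\le\frac{\kappa hm_0}{1-\eta}+\frac{9u^2}{\eta^2t^2}.$$
Letting $u\to0$ contradicts the choice of $\eta$. ∎

## Appendix B. Proof of Theorem 1 and Theorem 3

Give the parameter space the inner product of $\|\cdot\|_*$. Put $\mathcal L\theta=n^{-1/2}\Pi_\kappa(S(\theta))$ and $\mathcal G=\mathcal L^*\mathcal L$. Then $\hat\theta=\tilde\theta+\zeta$, where
$$\tilde\theta=n^{-1/2}(\mathcal G+\rho)^{-1}\mathcal L^*(\epsilon\epsilon^T),\qquad\zeta=\mathbf 1\{\kappa=1\}\,n^{-1/2}(\mathcal G+\rho)^{-1}\mathcal L^*(\mu\hat\epsilon^T).$$

Let $i_b$ be the first index of $\mathcal B_b$, and put $\theta^\circ_{bk}=\sigma_{i_b,i_b+k}$. By Lemma 1, $|\theta_b^\circ|_\varphi\le C$. Let $q_l$ be the sum of the absolute entries in row $l$ of $\Sigma-S(\theta^\circ)$. Then
$$\max_lq_l\le C,\qquad\frac1n\sum_lq_l\le C(\ell v_n+1/\ell).\tag{7}$$
Indeed, an entry inside a block is bounded by the variation of $\Sigma$ along its diagonal within that block. These entries contribute at most $2\ell nv_n$. At lag $k$, at most $2Jk$ entries lie outside the blocks. By Lemma 1 they contribute at most $CJ\le Cn/\ell$ in total.

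**Lemma 5.** *Under Assumptions 2 and 3, $d=\tilde\theta-\theta^\circ$ satisfies*
$$\mathbf E\big(\|\mathcal Ld\|_F^2+\rho\|d\|_*^2\big)\le C\Big(\rho+\ell v_n+\frac1\ell+\frac1\ell\sum_k\min\Big\{1,\frac1{\rho\psi_k^2}\Big\}\Big).$$

*Proof.* The quantity inside the expectation is
$$\big\|(\mathcal G+\rho)^{-1/2}\big\{-\rho\theta^\circ+n^{-1/2}\mathcal L^*(\Sigma-S(\theta^\circ))+\xi\big\}\big\|_*^2,\qquad\xi=n^{-1/2}\mathcal L^*(\epsilon\epsilon^T-\Sigma).$$
The first term contributes at most $C\rho$. The operator $(\mathcal G+\rho)^{-1/2}\mathcal L^*$ has norm at most one, so the second contributes at most $C\|\Sigma-S(\theta^\circ)\|_F^2/n$. This is bounded by (7).

By Lemma 1, $\mathrm{Var}\langle\xi,x\rangle_*\le C\langle x,\mathcal Gx\rangle_*/n$ for every $x$. So the third term contributes at most $(C/n)\,\mathrm{tr}\{\mathcal G(\mathcal G+\rho)^{-1}\}$. In the normalized coordinate basis, the diagonal entry of $\mathcal G$ at $(b,k)$ is at most $2/\psi_k^2$. Since $t/(t+\rho)$ is concave, the trace is at most $J\sum_k\min\{1,2/(\rho\psi_k^2)\}$. ∎

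**Proof of Theorem 1.** Since $\psi_k\ge k+1$, the sum in Lemma 5 is $O(\rho^{-1/2})$. By (3), the whole bound is $O(\rho)$. Hence $\|d\|_*=O_p(1)$ and $\|\mathcal Ld\|_F=o_p(1)$, and Lemma 4 applies. Write
$$\hat V_{ij}-V_{ij}=(\bar w_i^T\Sigma\bar w_j-V_{ij})+\bar w_i^T(S(\theta^\circ)-\Sigma)\bar w_j+\bar w_i^TS(d)\bar w_j+\bar w_i^TS(\zeta)\bar w_j.$$

The first term is $O(\rho)$, because $|w_i-\bar w_i|^2\le\rho^2n^2\sum_lw_{il}^6\le C_0\rho^2$ and $\|\Sigma\|\le C$.

The second has modulus at most $\frac12\sum_l(w_{il}^2+w_{jl}^2)q_l\le C(n^{-1}\sum_lq_l^{3/2})^{2/3}$. This tends to zero by (7).

For the third, put $a_b=(n/2n_b)\sum_{l\in\mathcal B_b}(w_{il}^2+w_{jl}^2)$. Jensen's inequality gives $\sum_b(n_b/n)a_b^3\le C_0$. The term has modulus at most $3\sum_b(n_b/n)a_b|d_b|_0$, which is $o_p(1)$ by Hölder's inequality and Lemma 4.

The fourth occurs only for $\kappa=1$. Write $\bar w_i^TS(\theta)\bar w_j=\langle c,\theta\rangle_*$. Trimming gives $|c_b|_\varphi\le3/\rho$ for each $b$. The operator $\mathcal G$ is block diagonal, because $\mathrm{tr}(RE_{bk}E_{b'k'})=0$ for $b\ne b'$. Hence $x=(\mathcal G+\rho)^{-1}c$ satisfies $|x_b|_\varphi\le3/\rho^2$, and $\|S(x)\|\le9/\rho^2$. The fourth term equals $n^{-1}\mu^TS(x)R\epsilon$. Its second moment is at most $Cs_n/(n\rho^4)\to0$.

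It remains to prove the Gaussian approximation. Pass to a subsequence with $V\to V_\infty$, and let $u$ be a fixed linear combination of the $w_i$. Assumption 1 gives $\sum_l|u_l|^3\to0$. Put $\epsilon_l^{[q]}=\mathbf E(\epsilon_l\mid e_{l-q},\dots,e_l)$. For each $j$, the variables $\epsilon_l^{[j]}-\epsilon_l^{[j-1]}$ are orthogonal in $l$ and have $L^2$ norm at most $\delta_j$. Hence
$$\|u^T(\epsilon-\epsilon^{[q]})\|_2\le|u|\sum_{j>q}\delta_j.$$
For a centered sum of $q$-dependent variables with variance one, the Kolmogorov distance to $\Phi$ is at most $C_q$ times the sum of the third absolute moments [21, Theorem 2.6]. Let $n\to\infty$ and then $q\to\infty$. This gives $(w_i^T\epsilon)_i\Rightarrow N(0,V_\infty)$; combinations with zero limiting variance are trivial. The diagonal of $V_\infty$ is positive, so $F_{V_\infty}$ is continuous. Both $F$ and $F_V$ therefore converge to it uniformly. ∎

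**Proof of Theorem 3.** Necessity follows from Cases 1 and 3 in Appendix C, whose errors are stationary.

For sufficiency, note that $J=1$ and $\Sigma=T_n(\theta^\circ)$. Write $E_k=E_{1k}$. Lemmas 4 and 5 give $|\tilde\theta-\theta^\circ|_0=o_p(1)$. If $\kappa=1$, then
$$\mathbf E|\zeta|_\varphi^2\le\frac1{\rho^2n^2}\sum_k\psi_k^{-2}\,\mathbf E(\mu^TE_kR\epsilon)^2\le\frac{Cs_n}{n\rho^2}\to0.$$
So $d=\hat\theta-\theta^\circ$ satisfies $|d|_0=o_p(1)$, and $\Delta=\hat\Sigma-\Sigma$ satisfies $\|\Delta\|=o_p(1)$. This also proves the claim about the variance ratio.

Write $m^T\hat\beta(\Sigma)=w^Ty$ and $m^T\hat\beta(\hat\Sigma)=\hat w^Ty$. Then $X^Tw=X^T\hat w=m$ and $R\Sigma w=R\hat\Sigma\hat w=0$. Let $Q$ be the pseudoinverse of $R\Sigma R$, so that $\|Q\|\le C_0$. It follows that $\hat w-w=-Q\Delta\hat w$. With probability tending to one,
$$(\hat w-w)^Ty=\sum_{j\ge1}\epsilon^T(-Q\Delta)^jw.$$
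Expand $\Delta=\sum_kd_kE_k$. By Cauchy–Schwarz, the $j$th term has modulus at most $|d|_0^jZ_j$, where
$$Z_j^2=\sum_{k_1,\dots,k_j}\frac{(\epsilon^TQE_{k_1}\cdots QE_{k_j}w)^2}{\prod_i(k_i+1)^2},\qquad\mathbf EZ_j^2\le C^{2j}|w|^2.$$
On the event $|d|_0\le u<1/C$, the series is bounded by $\sum_ju^jZ_j$, whose mean is at most $|w|Cu/(1-Cu)$. Let $u\to0$, and use $w^T\Sigma w\ge|w|^2/C_0$. ∎

## Appendix C. Proof of Theorem 2

**Sufficiency.** Along a subsequence with $V\to V_\infty$, Theorem 1 gives $\hat V_+\to_pV_\infty$. The function $F_{V_\infty}$ is continuous and strictly increasing on $(0,\infty)$. This gives (a) and the coverage of the region. The interval $\hat\gamma_1\pm z_\alpha\tau_1(\hat V_+)_{11}^{1/2}$ satisfies (b).

**Two error laws.** Let $\Delta$ be a symmetric array on $\mathbf Z^2$ with
$$\sum_k\psi_k\sup_i|\Delta_{i,i+k}|\le1.\tag{8}$$
We also write $\Delta$ for its $n\times n$ section. Let $A$ be lower triangular with $A+A^T=\Delta$, so that $\|A\|\le1$. For independent standard normal $e_i$, put $\epsilon^\pm=(I\pm tA)e$. Their covariance matrices $\Sigma^\pm$ are the sections of $I\pm t\Delta+t^2AA^T$. In particular, $\Sigma^+-\Sigma^-=2t\Delta$.

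The difference of two independent standard normals has $L^4$ norm $12^{1/4}<2$. So Assumption 2 holds for all small $t>0$. The left side of Assumption 3 is at most $Ct$, and it is zero when $\Delta$ is Toeplitz.

Given a unit vector $w$ in the column space of $X$, let every row of $M$ be $w^TX$. Then $\gamma_1=w^T\mu$, $\tau_1=1$, and
$$V_{11}^\pm=1\pm tb_n+O(t^2),\qquad V_{11}^+-V_{11}^-=2tb_n,\qquad b_n=w^T\Delta w.\tag{9}$$

**Two kinds of priors.** We put Gaussian priors on $\mu$, so that $y\sim N(0,\Omega^\pm)$.

*Type I.* Suppose $\|\Delta-\Delta_0\|_F\le C$, where $0\preceq\Delta_0\preceq2H$. Take $\mu=0$ under the plus sign and $\mu\sim N(0,2t\Delta_0)$ under the minus sign. Then $\Omega^+-\Omega^-=2t(\Delta-\Delta_0)$ and $\Omega^-\succeq I/2$.

*Type II.* Suppose $\|R\Delta R\|_F\le C$ and $s_n\ge cn$ for a constant $c>0$. Take $\mu\sim N(0,s'H)$ under both signs, with $s'=cn/4$. Then $\Omega^+-\Omega^-=2t\Delta$ and $\Omega^-\succeq(I+s'H)/2$. Moreover,
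$$\|(I+s'H)^{-1/2}\Delta(I+s'H)^{-1/2}\|_F\le\|R\Delta R\|_F+3\|\Delta\|_F/\sqrt{s'}\le C.$$

For both types, $\|(\Omega^-)^{-1/2}(\Omega^+-\Omega^-)(\Omega^-)^{-1/2}\|_F\le Ct$. For small $t$, the Kullback–Leibler divergence is therefore at most $Ct^2$, and $|\mu|^2\le ns_n/4$ with probability tending to one.

Call this random mean $\mu_0$. Replace it by $\mu=\mu_0+Zw$, where $Z$ is an independent centered normal variable with variance $\sqrt n$. This does not increase the divergence, and Assumption 4 still holds with probability tending to one. Let $\mathbf P^\pm$ be the resulting laws. For small fixed $t$ and events $\mathcal A_n$ determined by $y$,
$$|\mathbf P^+(\mathcal A_n)-\mathbf P^-(\mathcal A_n)|\le\tfrac12,\qquad\mathbf P^-(\mathcal A_n)\to0\ \Longrightarrow\ \mathbf P^+(\mathcal A_n)\to0.\tag{10}$$
The first statement is Pinsker's inequality. The second follows from $\mathbf P^+(\mathcal A)\log\{1/\mathbf P^-(\mathcal A)\}\le Ct^2+\log2$.

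**If $b_n\to b>0$, then (a) and (b) fail.** By (9), the two functions $F$ stay a positive distance apart. So (a) would give a test with vanishing errors, contrary to (10).

Suppose (b) holds. For small $t$, we have $V_{11}^-\le1-tb/2$ eventually. So the interval has length at most $2z_\alpha$ with probability tending to one under $\mathbf P^-$, and hence under $\mathbf P^+$. Under $\mathbf P^+$, given $(y,\mu_0)$, the target $\gamma_1=w^T\mu_0+Z$ is normal with variance
$$\{n^{-1/2}+w^T(\Sigma^+)^{-1}w\}^{-1}=1+tb+O(t^2)+o(1)\ge1+tb/2.$$
The coverage under $\mathbf P^+$ is thus at most $2\Phi(z_\alpha/\sqrt{1+tb/2})-1+o(1)$. This stays below $1-\alpha$, which contradicts uniform coverage.

It remains to construct $X$, $\Delta$ and $w$, along a subsequence, when (c) fails. In each case $\Delta$ is multiplied by a positive constant so that (8) holds.

**Case 1: (Q) fails.** Take the *Fourier design*. Its columns are the constant and $\sqrt2\cos l\lambda_j$, $\sqrt2\sin l\lambda_j$ for $1\le j\le(hn-1)/2$. All its leverages equal $p/n\le h$. Let $w$ be constant.

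Following Ingham [16], for each $j\ge j_0$ take $\lceil\varphi(2^{j+1})\rceil+3(j+1)$ independent uniform variables on $[-e2^{-j},e2^{-j}]$. Since (Q) fails, $\sum_j2^{-j}\varphi(2^{j+1})<\infty$. So, for large $j_0$, the sum of all these variables lies in $[-\pi h/2,\pi h/2]$.

Let $g_k$ be the characteristic function of that sum at $k$. For $2^j\le k<2^{j+1}$ with $j\ge j_0$, each factor from level $j$ has modulus at most $1/e$. Thus $|g_k|\le e^{-\varphi(k)-3(j+1)}$, and $\sum_k\psi_k|g_k|<\infty$. On $[-\pi,\pi]$, the function $f_g$ is $2\pi$ times a symmetric unimodal density, so $f_g\ge0$ and $f_g(0)>0$.

Put $\Delta_{ij}=g_{|i-j|}$ and $\Delta_0=T_n^c(g)$. For large $n$, the range of $\Delta_0$ lies in the column space of $X$. By Lemma 2, Type I applies, and $b_n\to f_g(0)>0$.

**Case 2: $v_n\ge v>0$ along a subsequence.** Put $L=\lceil1/h\rceil$. Let $X$ consist of the indicators of $\lfloor n/L\rfloor$ consecutive groups of size $L$. Let $w$ be constant on their union and zero elsewhere. Take $\Delta=\Delta_0$ proportional to $H$. Then $b_n$ is a positive constant and Type I applies. Assumption 3 holds once $Ct\le v$.

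**Case 3: $h\ge1/2$ and $s_n\ge cn$ along a subsequence.** Use the design and weights of Case 2 with $L=2$. Put $\Delta_{ij}=g_{|i-j|}$, with $g$ proportional to $(2,2,1,0,0,\dots)$.

For even $n$, the range of $R$ is spanned by the within-pair differences. On two such differences that are $j$ pairs apart, the bilinear form $\Delta$ equals
$$2g_{2j}-g_{|2j-1|}-g_{2j+1}=0.$$
Hence $R\Delta R=0$. For odd $n$, only its last row and column can be nonzero, so $\|R\Delta R\|_F\le C$. Type II applies, and $b_n\to f_g(0)>0$. ∎

**Proof of Remark 3.** Part 1 is Case 1 with $s_n=1$.

For part 2, use the Fourier design with constant $w$, and replace $A$ by $RAR$. Under Gaussian white noise, the estimator is a nonnegative combination of independent $\chi_1^2$ variables. Its Laplace transform shows that consistency forces $\mathrm{tr}A\to1$ and $\|A\|_F\to0$. Under $\epsilon_i=e_i+te_{i-1}$ with small $t>0$, its variance then tends to zero. By Lemma 2, its mean is at most $1+t^2+2t\cos\pi h+o(1)$. But $V_{11}\to(1+t)^2$.

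For part 3, use $\sum_{|l-l'|\le k}w_{il}w_{jl'}\hat\epsilon_l\hat\epsilon_{l'}$. Since $\mathbf E(H\epsilon)_l^2\le Ch_n$, Lemma 1 bounds its error by $O_p(k\sqrt{h_n}+\sqrt{k/n}+1/k)$. Let $k\to\infty$ slowly. ∎

## Appendix D. Proof of Theorem 4

We first verify (4). By symmetry, $\omega_x$ solves a mixed boundary problem on the rectangle $[0,\pi]\times[0,a]$. The map $z\mapsto\mathrm{sn}^2(K(\mathsf k)z/\pi,\mathsf k)$ sends this rectangle onto the upper half-plane. The boundary value becomes $1$ on $[t_0,1]$ and $0$ on $[\mathsf k^{-2},\infty)$, with zero normal derivative elsewhere. The Schwarz–Christoffel integral in (4) sends the half-plane onto a rectangle on which the solution is affine. This gives (4), and with it continuity in $x$.

We use **Baernstein's theorem** [17, Theorem A], transferred from an annulus by $e^{\mathrm iz}$. Let $U$ be continuous, subharmonic and $2\pi$-periodic in $|\mathrm{Im}\,z|<a$. Define
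$$U^*(s,r)=\sup\Big\{\int_{\mathcal A}U(\lambda+\mathrm ir)\,d\lambda:\ \mathcal A\subset[-\pi,\pi]\text{ has measure }2s\Big\}.$$
Then $U^*$ is continuous on $[0,\pi]\times(-a,a)$ and subharmonic in the interior.

**Lemma 6.** *Let $f$ be holomorphic and $2\pi$-periodic in $|\mathrm{Im}\,z|<a$, with $|f|\le1$. Let $0<t<1$. If $|f|\le t$ on a subset of $[-\pi,\pi]$ of measure $2\pi(1-x)$, then $|f|\le t^{\omega(x,a)}$ on $\mathbf R$.*

*Proof.* Put $U=\max\{0,1-\log|f|/\log t\}$. This function is continuous and subharmonic, with values in $[0,1]$. For $\eta>0$, put
$$W(s,r)=U^*(s,r)-\int_{-s}^s\{1-\omega_x(\lambda+\mathrm ir)\}\,d\lambda-\eta s.$$
Direct differentiation shows that the integral is harmonic in $(s,r)$ off the slit $\{r=0,\ s\ge\pi x\}$. Also $W(0,r)=0$, and $\limsup W\le0$ uniformly as $|r|\to a$.

Suppose $\sup W>0$. Choose a maximizer with the smallest $s$, so $s>0$. There are three possibilities.

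- The maximizer is on the slit. The symmetric decreasing rearrangement of $U$ on $[-\pi,\pi]$ is continuous and vanishes for $s\ge\pi x$, as does $1-\omega_x$. So the left derivative of $W$ in $s$ is $-\eta$, which is impossible at a maximum.
- It is off the slit, with $s<\pi$. Then $W$ is locally constant by the maximum principle. This contradicts the choice of $s$.
- It has $s=\pi$ and $r\ne0$. The function $W(\pi,\cdot)$ is convex on each side of zero, so it is constant on that side. This contradicts its behavior as $|r|\to a$.

Thus $W\le0$. Let $\eta\to0$, divide by $2s$, and let $s\to0$ with $r=0$. This gives $\max_{\mathbf R}U\le1-\omega(x,a)$, which is the claim. ∎

**Lemma 7.** *Let $\varphi(k)=ak$, $x\in(0,1)$ and $\eta>0$. For large $n$, there is a sequence $g$ with*
$$\sum_k\psi_k|g_k|\le1,\qquad f_g\ge0,\qquad\sup_{\mathcal E_x}f_g\le n^{-1/2},\qquad f_g(0)\ge n^{-\omega(x,a)/2-\eta}.$$

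*Proof.* Put
$$\Theta(z)=\prod_{j\in\mathbf Z}\tanh^2\frac{\pi(z-2\pi j)}{4a}.$$
This function is even, periodic, holomorphic for $|\mathrm{Im}\,z|<2a$, nonnegative on $\mathbf R$, and of modulus one on $|\mathrm{Im}\,z|=a$. The function $-\frac12\log|\Theta|$ is the Green function of the strip modulo $2\pi$, with pole at zero.

The function $\omega_x$ is even, superharmonic, harmonic off $\mathcal E_x$, and zero on the boundary. By the Riesz decomposition [22, Section 4.5], it is a Green potential. That is, for a positive measure $\nu$ on $[\pi x,\pi]$ with finite mass $m_0>0$,
$$\omega_x(z)=\int\mathcal K(z,s)\,d\nu(s),\qquad\mathcal K(z,s)=-\log|\Theta(z-s)\Theta(z+s)|.$$

For each $N$, choose $x_1,\dots,x_N\in[\pi x,\pi]$ whose empirical measures converge weakly to $\nu/m_0$. Put $B_N(z)=\prod_j\Theta(z-x_j)\Theta(z+x_j)$. Then
$$-\frac{m_0}N\log B_N(0)\to\omega(x,a),\qquad\liminf_N\ \min_{\mathcal E_x}\Big(-\frac{m_0}N\log B_N\Big)\ge1.$$
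The first limit holds because $\mathcal K(0,\cdot)$ is continuous. For the second, take a convergent subsequence of minimizers, bound $\mathcal K$ below by the continuous kernel $\min(\mathcal K,L)$, and let $L\to\infty$.

On $|\mathrm{Im}\,z|\le a+1/N$ we have $|\Theta|\le1+C/N$, so $|B_N|\le C$. The $k$th Fourier coefficient of $B_N$ therefore has modulus at most $Ce^{-(a+1/N)k}$. The $\psi$-weighted sum of these moduli is at most $C_1N^2$, for a constant $C_1\ge1$. Take $N=\lceil(1+\eta)m_0(\log n)/2\rceil$ and $f_g=B_N/(C_1N^2)$. ∎

**Proof of part 1.** Put $d=\check\theta-\theta^\circ$ and $t_n=n^{-1/2}\log^3n$. We first show that
$$|d|_\varphi=O_p(1),\qquad\#\{j:|f_d(\lambda_j)|>t_n\}\le(\kappa h+o_p(1))n.\tag{11}$$

Let $\kappa=2$. The sum in Lemma 5 is $O(\log n)$. Hence $|d|_\varphi=O_p(1)$ and, by Lemma 2, $\|\Pi_2(T_n^c(d))\|_F^2=O_p(\log n)$. Lemma 3, with $t=t_n$ and its parameter $\eta$ arbitrarily small, gives (11).

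Let $\kappa=1$. For a set $\mathcal I$ of frequencies, put $P=\mathrm{Re}\sum_{j\in\mathcal I}u_ju_j^*$, so that $\sum_{j\in\mathcal I}I_j=y^TPRy$. By Lemma 2, its mean is
$$\mathrm{tr}(PR\Sigma)=\mathrm{tr}(PRT_n^c(\theta^\circ))+O(\sqrt n)=\sum_{j\in\mathcal I}r_jf_{\theta^\circ}(\lambda_j)+O(\sqrt n).$$
By Lemma 1, its variance is at most $C\sum_{j\in\mathcal I}(1+|u_j^*\mu|^2)$. Over the dyadic intervals of any one length, these variances add up to $O(n)$. So the largest centered sum at that length has mean modulus $O(\sqrt n)$. Each initial segment is a union of at most one dyadic interval of each length. Therefore $D(\theta^\circ)=O_p(\sqrt n\log n)$.

Comparing (5) at $\check\theta$ and at $\theta^\circ$ gives
$$|d|_\varphi=O_p(1),\qquad\max_m\Big|\sum_{j\le m}r_jf_d(\lambda_j)\Big|=O_p(\sqrt n\log n).$$
Let $\bar f$ be the Fourier series of $f_d$ truncated at degree $\lceil(\log n)/a\rceil$. Then $\sup|\bar f-f_d|=O_p(1/n)$, and $\bar f$ changes sign $O(\log n)$ times. Splitting the sum at these sign changes gives
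$$\sum_jr_j|f_d(\lambda_j)|=O_p(\sqrt n\log^2n).$$
Fix $\eta'\in(0,1)$. Since $0\le r_j\le1$ and $\sum_j(1-r_j)=p$, at most $hn/(1-\eta')$ indices have $r_j<\eta'$. Among the others, only $O_p(n/\log n)$ have $|f_d(\lambda_j)|>t_n$. This proves (11).

In either regime, define $\bar f$ as above. The set $\{|\bar f|\le2t_n\}$ is a union of $O(\log n)$ arcs. By (11), it contains at least $(1-\kappa h-o_p(1))n$ Fourier frequencies. Fix $x\in(\kappa h,1)$. With probability tending to one, this set has measure at least $2\pi(1-x)$, and $|f_d|\le3t_n$ on it.

On the strip, $|f_d|\le3|d|_\varphi\le\log n$ with probability tending to one. Lemma 6, applied to $f_d/\log n$, then gives
$$\|T_n(d)\|\le\sup_{\mathbf R}|f_d|\le(\log n)(3t_n)^{\omega(x,a)}.$$
Take $x$ close to $\kappa h$. ∎

**Proof of part 2.** Fix $x<\kappa h$ and a small $\eta'>0$, and take $g$ from Lemma 7 with these values. We use the laws of Appendix C, with constant $w$ and a Toeplitz $\Delta$. By (8), $b_n$ differs from the symbol of $\Delta$ at zero by $O(1/n)$.

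For $\kappa=1$, take the Fourier design, $\Delta_{ij}=g_{|i-j|}$ and $\Delta_0=HT_n^c(g)H$. For large $n$, the frequencies outside the design lie in $\mathcal E_x$. Hence $\|T_n^c(g)-\Delta_0\|_F\le1$, and Type I applies.

For $\kappa=2$, define $g'$ by
$$f_{g'}(\lambda)=c\{\cos\lambda-\cos(\pi x/2)\}f_g(\lambda),$$
and put $\Delta_{ij}=g'_{|i-j|}$. Since $\psi_{k+1}\le2e^a\psi_k$, a small constant $c>0$ ensures (8). Let $B$ be the part of $T_n^c(g')$ coming from frequencies outside $\mathcal E_x$. Then $\|\Delta-B\|_F\le C$. The matrix $B$ has at most $xn/2+2$ positive eigenvalues and at most $xn/2+2$ negative ones.

Scale its real eigenvectors with nonzero eigenvalues so that the quadratic form equals $\pm1$ on them. Pair positive ones with negative ones for as long as possible. The sums within pairs, together with the kernel of $B$, span a subspace on which the bilinear form $B$ vanishes. Its codimension is at most $xn/2+2$.

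Let the columns of $X$ span the orthogonal complement of this subspace and the constant vector. Then $p\le hn$ for large $n$, and $RBR=0$. So $\|R\Delta R\|_F\le C$, and Type II applies.

In both regimes, (9) gives $V_{11}^+-V_{11}^-\ge c'n^{-\omega(x,a)/2-\eta'}$ for a constant $c'>0$. For $x$ close to $\kappa h$ and $\eta'<\eta/2$, this eventually exceeds $2n^{-\omega/2-\eta}$. By (10), under one of the two laws, any estimator errs by at least half this difference with probability at least $1/4$. The priors satisfy Assumption 4 with probability tending to one, which completes the proof. ∎
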